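# Safety Synthesis Is Undecidable for Parametric Time Marked Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one decide whether the delays of a marked graph can be chosen so that its buffers never overflow? Marked graphs have no conflicts and no inhibitor arcs, and their firing dates obey max-plus linear equations. We prove that it is nevertheless undecidable whether some parameter valuation makes a parametric time marked graph 1-safe, where delays are linear expressions in linearly constrained parameters. This holds even if all firing intervals are points, the net is strongly connected, and no place can hold three tokens when time is ignored. If only designated places must be 1-safe and the others may be unbounded, the problem is also undecidable when every transition has its own freely chosen positive delay. The opposite question, whether some valuation allows an overflow, is NP-complete for positive point intervals and unary token counts. It becomes undecidable when nine transitions may have proper intervals.

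**Keywords:** parametric time Petri nets, marked graphs, parameter synthesis, max-plus algebra, Hilbert's tenth problem

## 1. Introduction

In a parametric time Petri net [2, 3], the bounds of the firing intervals may be unknown, and one looks for values that make the net behave correctly. Arias, Bae, Olarte, Ölveczky, and Petrucci [1] analyze such nets using Maude and SMT solving. Their running example is a producer and a consumer joined by a buffer. Their safety synthesis procedure finds that this net is 1-safe exactly when the consumer's delay $a$ satisfies $0\le a<4$.

Synthesis is undecidable in general, even for bounded nets [3, 4]. The known proofs simulate machines whose control branches. The producer–consumer net has no branching: it is a *marked graph*, in which each place has one producer and one consumer. No transition of a marked graph can disable another, so timing affects only *when* an event occurs and never *whether* it occurs.

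It is therefore natural to ask whether the analysis of this example can be carried out for every marked graph. We show that it cannot. We consider two questions about a live marked graph with positive delays, and obtain the following answers.

| Firing intervals | Is some valuation safe? | Does some valuation allow an overflow? |
|---|---|---|
| All are points | undecidable (Theorem 1) | NP-complete, for unary token counts (Theorem 3) |
| All but nine are points | undecidable (Theorem 1) | undecidable (Theorem 4) |

The negative results persist under strong restrictions:

- The lower bounds in the table hold for 1-safety of strongly connected nets that are 2-bounded even without timing constraints.
- Safety synthesis does not need shared parameters or linear side constraints to be undecidable. Given only a marked graph and a set of its places, one cannot decide whether positive delays exist that keep those places 1-safe (Theorem 2). In this result the other places may be unbounded.

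The source of the difficulty is drift. Two cycles whose periods differ by $a$ move apart by $na$ in $n$ rounds, until a synchronization stops them. A buffer between them thus observes the product of an integer and a parameter, and this suffices to encode Diophantine equations.

Section 2 gives the background. Section 3 shows how to represent drift in a 2-bounded marked graph. Section 4 treats safety synthesis, and Section 5 treats the existence of an overflow. Section 6 compares the results with earlier work, and Section 7 lists the cases left open.

## 2. Preliminaries

This section defines the nets and the two problems, and recalls the facts we need about firing dates and Diophantine equations.

### 2.1 Parametric time marked graphs

A *marked graph* [7] is a Petri net with unit arc weights in which each place has exactly one input transition and one output transition. We write $u\xrightarrow{m}v$ for a place from $u$ to $v$ with $m$ initial tokens. The number of tokens on a directed cycle never changes. All our marked graphs are *live*, that is, every directed cycle carries a token.

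**Definition 1.** A *parametric time marked graph* (PTMG) consists of:

- a live marked graph with transitions $T$;
- a finite set $\Lambda$ of parameters;
- for each $t\in T$, an interval $[l_t,h_t]$ whose endpoints are rational affine forms in $\Lambda$; and
- a conjunction $K_0$ of strict or weak rational linear inequalities that implies $0<l_t\le h_t$ for all $t$.

A *valuation* is a map $\pi:\Lambda\to\mathbb Q_{\ge0}$ satisfying $K_0$. An interval is a *point* if $l_t$ and $h_t$ are the same form, and is *proper* otherwise.

We use the semantics of [1, 3]. The clock of a transition starts when the transition becomes enabled, and restarts if it fires and remains enabled. The transition may fire when its clock lies in its interval, and time cannot pass beyond the upper bound. Simultaneous firings are interleaved.

Under a valuation, a place is *$k$-safe* if it holds at most $k$ tokens in every reachable marking. Given a PTMG, a bound $k$, and a set of *watched* places, we ask:

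- **Safety:** is there a valuation under which every watched place is $k$-safe?
- **Overflow:** is there a valuation under which some watched place is not $k$-safe?

When all places are watched, these are the nonemptiness problems for the AG-synthesis and EF-synthesis queries on $k$-safety in [1]. If $K_0$ is unsatisfiable, both answers are negative.

A PTMG is *tame* if it is strongly connected and no place can hold more than two tokens even when the intervals are ignored. For a given valuation, the reachable markings of a tame net are computable by the state class method [9].

### 2.2 Firing dates

Fix a valuation. A *schedule* chooses a delay $d_t(n)\in[l_t,h_t]$ for every $t\in T$ and $n\ge1$. It determines the date $x_t(n)$ of the $n$-th firing of $t$ by the usual equations [8]: $x_t(n)=0$ for $n\le0$, and

$$
x_t(n)=d_t(n)+\max\Big(\{x_t(n-1)\}\cup\{x_u(n-m)\mid u\xrightarrow{m}t\}\Big)\qquad(n\ge1).\tag{1}
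$$

By liveness, these equations have a unique solution.

**Lemma 1.** *A place $u\xrightarrow{m}v$ with $u\ne v$ and $m\le k$ is $k$-safe if and only if every schedule satisfies $x_v(n)<x_u(n+k-m)$ for all $n\ge1$.*

*Proof.* An enabled transition stays enabled until it fires, and the maximum in (1) is the date at which its clock starts for the $n$-th time. Since lower bounds are positive, finitely many firings occur before any date, and firings with equal dates do not depend on each other. The finite runs are therefore exactly the prefixes of the lists of all firings in nondecreasing order of date, over all schedules and all ways of breaking ties.

After $i$ firings of $u$ and $j$ firings of $v$, the place holds $m+i-j$ tokens. It exceeds $k$ at some point exactly when, for some $n\ge1$, firing $n+k-m$ of $u$ is listed before firing $n$ of $v$. Such a list exists exactly when $x_u(n+k-m)\le x_v(n)$. ∎

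For point intervals $[d_t,d_t]$ there is only one schedule. Let $\Gamma$ be the multigraph with vertex set $T$, one arc for each place, and an extra loop with one token at each vertex. For a walk $W$, let $m(W)$ count the tokens on its arcs and let $d(W)$ add the delays of its vertices, both with multiplicity. Unfolding (1) gives

$$
x_t(n)=\max\{d(W)\mid W\text{ ends in }t,\ m(W)\le n-1\}.\tag{2}
$$

### 2.3 Diophantine equations

We use two forms of the negative solution to Hilbert's tenth problem.

**(H1)** There is a finite system of equations of the forms $X_k=1$, $X_i+X_j=X_k$, and $X_iX_j=X_k$ for which it is undecidable, given a positive integer $c$, whether it has a solution in positive integers with $X_1=c$. This follows from the Davis–Putnam–Robinson–Matiyasevich theorem [10] by naming subterms.

**(H2)** There is an integer polynomial $Q$ for which it is undecidable, given a positive integer $c$, whether $Q(c,X_1,\dots,X_9)=0$ has a solution in $\mathbb N^9$. This is Matiyasevich's nine unknowns theorem [11].

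## 3. Representing drift in a marked graph

This section shows that every bounded max-plus system, with weights of either sign, describes the deviation of a tame net from a periodic schedule.

**Definition 2.** A *drift system* over $(\Lambda,K_0)$ is a finite directed multigraph in which every node is reachable from a distinguished node $0$. Each edge $e$ has an interval $[l_e,h_e]$ with affine endpoints, nonempty under $K_0$. The only edge into $0$ is a loop with interval $[0,0]$.

Given a valuation, a *trajectory* chooses weights $w_e(n)\in[l_e,h_e]$ and sets

$$
y_i(0)=0,\qquad y_i(n)=\max_{e:\,j\to i}\big(y_j(n-1)+w_e(n)\big).
$$

The system is *bounded by* an affine form $B$ if $B>0$, $|w_e(n)|\le B$, and $|y_i(n)|\le B$ for all valuations and trajectories.

Since $y_0(n)=0$, an edge from node $0$ contributes a constant to the maximum. We specify drift systems by their equations.

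**Lemma 2.** *Given a drift system bounded by $B$ and a list of pairs $(u,v)$ of distinct nodes, one can construct in polynomial time a tame PTMG with the same $\Lambda$ and $K_0$ such that:*

1. *it has as many proper intervals as the drift system; and*
2. *under any valuation, it fails to be 1-safe if and only if $y_v(n)\ge y_u(n)$ for some trajectory, some listed pair $(u,v)$, and some $n\ge1$.*

*Proof.* Put $\Delta=5B$. The transitions form three layers:

- Layer 1 has a transition $t_e$ with interval $[\Delta+l_e,\Delta+h_e]$ for each edge $e$.
- Layer 2 has a transition $t_i$ for each node $i$.
- Layer 3 has a transition $t_i'$ for each node $i$, and a transition $z_{uv}$ for each listed pair.

All intervals in layers 2 and 3 are $[\Delta,\Delta]$. The *data places* are

$$
t_j'\xrightarrow{1}t_e\xrightarrow{0}t_i\quad(e:j\to i),\qquad
t_i\xrightarrow{0}t_i',\qquad
t_u\xrightarrow{0}z_{uv},\qquad t_v\xrightarrow{0}z_{uv}.
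$$

For each data place $t\xrightarrow{m}t'$ we add the *complement* $t'\xrightarrow{1-m}t$. For each listed pair we add the *test place* $t_u\xrightarrow{1}t_v$.

Every initially empty place leads to a higher layer, so the net is live. The complements make it strongly connected. Each data place forms a one-token cycle with its complement. Each test place lies on the two-token cycle $t_u\xrightarrow{1}t_v\xrightarrow{0}z_{uv}\xrightarrow{1}t_u$. Hence the net is tame, and only test places can hold two tokens.

Schedules correspond to trajectories through $d_{t_e}(n)=\Delta+w_e(n)$. We claim that, for $n\ge1$,

$$
\begin{aligned}
x_{t_e}(n)&=(3n-2)\Delta+y_j(n-1)+w_e(n)\qquad(e:j\to i),\\
x_{t_i}(n)&=(3n-1)\Delta+y_i(n),\\
x_{t_i'}(n)&=3n\Delta+y_i(n),\\
x_{z_{uv}}(n)&=3n\Delta+\max(y_u(n),y_v(n)).
\end{aligned}
$$

These dates satisfy (1) if the maximum is taken over data places only. It remains to check that the other terms are no larger.

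Give the $n$-th firing of a transition in layer $\ell$ the *slot* $s=3(n-1)+\ell$. Its claimed date is within $2B$ of $s\Delta$. In its equation, data places refer to slot $s-1$, complements refer to slot $s-2$, and test places and the previous firing refer to slot $s-3$. Terms with a nonpositive firing index are $0$. Since $(s-2)\Delta+2B<(s-1)\Delta-2B$, a data place always attains the maximum. This proves the claim.

By Lemma 1, the test place of $(u,v)$ is 1-safe exactly when $x_{t_v}(n)<x_{t_u}(n)$ always holds. By the claim, this means $y_v(n)<y_u(n)$. ∎

## 4. Safety synthesis

This section first shows that 1-safety can express one nonlinear constraint, and that systems of such constraints are undecidable. It then removes the need for linear side constraints.

### 4.1 Floor constraints

For positive $a,b,\alpha,\beta$, a *floor constraint* is an inequality

$$
\lfloor\alpha/a\rfloor\, b<\beta.\tag{3}
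$$

It fails exactly when some integer $n\ge0$ satisfies $na\le\alpha$ and $nb\ge\beta$. Such an $n$ is necessarily positive.

**Lemma 3.** *Consider a nonempty finite list of floor constraints whose entries are affine forms, positive under $K_0$. One can construct a tame PTMG with point intervals that is 1-safe under exactly those valuations that satisfy all the constraints.*

*Proof.* For each constraint take four nodes $p,q,u,v$ with

$$
\begin{aligned}
y_p(n)&=\max\big(y_p(n-1)-a-b,\ -\alpha-\beta\big), & y_u(n)&=y_p(n-1)+\beta,\\
y_q(n)&=\max\big(y_q(n-1)-a,\ -2\alpha\big), & y_v(n)&=y_q(n-1),
\end{aligned}
$$

and list the pair $(u,v)$. For $n\ge0$ we get

$$
y_u(n+1)=\max(\beta-na-nb,\ -\alpha),\qquad y_v(n+1)=\max(-na,\ -2\alpha).
$$

As $-2\alpha<-\alpha$, we have $y_v(n+1)\ge y_u(n+1)$ exactly when $na\le\alpha$ and $nb\ge\beta$. The system is bounded by the sum of $2(a+b+\alpha+\beta)$ over all constraints, so Lemma 2 applies. ∎

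**Example 1.** Take $a=b=\lambda>0$ and $\alpha=\beta=1$. The resulting net fails to be 1-safe exactly for $\lambda\in\{1,\frac12,\frac13,\dots\}$. The safety synthesis procedure of [1] repeatedly finds an overflowing run and excludes the valuations that allow it. Those valuations form a convex set. On this net the procedure therefore excludes one value at a time and never finishes.

### 4.2 Undecidability for tame nets

A *floor system* consists of strict homogeneous linear inequalities and of floor constraints whose entries are homogeneous linear forms, all with integer coefficients. We require the linear inequalities to imply that all variables are positive, and that $0<a<\alpha$, $b>0$, and $\beta>0$ in each floor constraint.

**Lemma 4.** *It is undecidable whether a floor system has a rational solution. This holds for a fixed system to which the input adds two linear inequalities.*

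*Proof.* We encode the equations of (H1). Use a variable $\tau$ and variables $\xi_i,r_i^-,r_i^+$ for each unknown $X_i$. Require all of them to be positive, with $\xi_i>\tau$ and $r_i^+>\tau$. All constraints will be homogeneous, so we may reason with $\tau=1$. We interpret $X_i$ as the positive integer $\lfloor\xi_i\rfloor$.

For positive forms $f,g$, introduce two abbreviations:

$$
[X_if<g]:\quad\lfloor\xi_i/\tau\rfloor f<g,
\qquad\qquad
[X_if>g]:\quad\lfloor(g+f)/f\rfloor\,\tau<\xi_i.
$$

The first is equivalent to $X_if<g$. The second implies $\lfloor g/f\rfloor+1\le X_i$, and hence $X_if>g$. Conversely, $X_if>g$ implies the second constraint whenever $\xi_i$ is not an integer.

For each $i$, impose $[X_i\tau>r_i^-]$ and $[X_i\tau<r_i^+]$. Translate the equations as follows.

| Equation | Constraints |
|---|---|
| $X_k=1$ | $\xi_k<2\tau$ |
| $X_i+X_j=X_k$ | $r_i^++r_j^+<r_k^-+\tau$ and $r_i^-+r_j^->r_k^+-\tau$ |
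| $X_iX_j=X_k$ | $[X_ir_j^+<r_k^-+\tau]$ and $[X_ir_j^->r_k^+-\tau]$ |
| $X_1=c$ | $c\tau<\xi_1<(c+1)\tau$ |

In any solution, $r_i^-<X_i<r_i^+$. The two sides of each equation are therefore integers that differ by less than $1$, so they are equal.

Conversely, given an integer solution, take $\xi_i=X_i+\frac12$ and $r_i^\pm=X_i\pm\varepsilon$ for a sufficiently small rational $\varepsilon>0$. ∎

**Theorem 1.** *It is undecidable whether some valuation makes a given tame PTMG with point intervals 1-safe. This holds even for one fixed net with fixed intervals, where only $K_0$ is the input.*

*Proof.* Take the variables of the floor system in Lemma 4 as parameters and its linear inequalities as $K_0$. Apply Lemma 3 to its floor constraints. ∎

Consequently, no algorithm can always return the safe valuations of these nets in a representation whose emptiness is decidable.

### 4.3 Independent delays

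In Theorem 1, the additive arithmetic is done by $K_0$ and by shared parameters. We now show that the net can do it by itself.

**Theorem 2.** *The following problem is undecidable. Given a live marked graph and a set of watched places, are there positive rationals $(d_t)_{t\in T}$ such that, with intervals $[d_t,d_t]$, every watched place is 1-safe? This holds even if the only cycles of the net are self-loops. Unwatched places may be unbounded.*

*Proof.* We reduce from Lemma 4. Call a choice of delays *good* if all watched places are 1-safe. Each construction below adds new transitions and their input places, so it does not change the dates of earlier transitions.

There are *working transitions* and *comparators*. Comparators have no output places. Apart from self-loops, the places between working transitions are initially empty and form an acyclic graph. None of the places between working transitions is watched.

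For a working transition $w$, formula (2) shows that $x_w(n)$ is the maximum, over paths ending in $w$, of the total delay of the path plus $n-1$ times its largest delay. Hence

$$
x_w(n)\le n\,x_w(1).\tag{4}
$$

*Variables.* For each variable $\lambda$, including the fresh variables introduced below, add a working transition $o_\lambda$ whose only input is a self-loop with one token. Its delay is the value of $\lambda$, so its dates are $n\lambda$.

*Comparators.* Let $w,w'$ be working transitions and $\epsilon\in\{0,1\}$. To *impose* $w\prec_\epsilon w'$, add a comparator $z$, an unwatched place $w\xrightarrow{0}z$, and a watched place $w'\xrightarrow{1-\epsilon}z$. We claim that some $d_z>0$ makes the watched place 1-safe if and only if

$$
x_w(n)<x_{w'}(n+\epsilon)\quad\text{for all }n\ge1.\tag{5}
$$

By Lemma 1, the place is 1-safe exactly when $x_z(n)<x_{w'}(n+\epsilon)$ for all $n\ge1$. This implies (5), since $x_z(n)>x_w(n)$.

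Conversely, assume (5). The working delays are rational, so all their dates lie in $\frac1D\mathbb Z$ for some integer $D\ge1$. Choose $0<d_z<1/D$. We have

$$
x_z(n)=d_z+\max\big(x_z(n-1),\,x_w(n),\,x_{w'}(n-1+\epsilon)\big).
$$

By induction, each term in the maximum is at most $x_{w'}(n+\epsilon)-1/D$. Thus $x_z(n)<x_{w'}(n+\epsilon)$, which proves the claim.

*Relays.* For a working transition $w$ and a variable $\lambda$, the *relay* $w*\lambda$ is a new working transition $t$ with a place $w\xrightarrow{0}t$, for which we impose

$$
w\prec_0o_\lambda,\qquad o_\lambda\prec_0t,\qquad t\prec_1o_\lambda.
$$

By (4), the first comparison means $x_w(1)<\lambda$. The other two mean $n\lambda<x_t(n)<(n+1)\lambda$ for all $n\ge1$. Now

$$
x_t(n)=\max_{1\le i\le n}\big(x_w(i)+(n-i+1)d_t\big),
$$

so (4) gives $nd_t\le x_t(n)\le(n+1)\max(x_w(1),d_t)$. Letting $n$ grow forces $d_t=\lambda$. The maximum is then attained at $i=1$, and

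$$
x_{w*\lambda}(n)=x_w(1)+n\lambda.\tag{6}
$$

Conversely, if $x_w(1)<\lambda$, then $d_t=\lambda$ satisfies all three comparisons.

*Linear inequalities.* Let $\Omega$ be a fresh variable. By (6), imposing $w*\Omega\prec_0w'*\Omega$ enforces $x_w(1)<x_{w'}(1)$. It enforces nothing else on earlier delays, since $\Omega$ can be chosen large.

The first dates of $o_\nu$ and $o_\mu*\lambda$ are $\nu$ and $\mu+\lambda$. We can therefore enforce each of

$$
\mu<\nu,\qquad \mu<\lambda\ \wedge\ \mu+\lambda<\nu,\qquad \mu<\lambda\ \wedge\ \nu<\mu+\lambda.
$$

Write a strict homogeneous integer inequality as $\mu_1+\dots+\mu_r<\nu_1+\dots+\nu_s$, with repetitions allowed. Take fresh variables $S_0,\dots,S_r$ and $S_1',\dots,S_s'$, put $S_0'=S_0$, and enforce

$$
\mu_i<S_{i-1},\quad \mu_i+S_{i-1}<S_i,\qquad
\nu_j<S_{j-1}',\quad S_j'<\nu_j+S_{j-1}',\qquad S_r<S_s'.
$$

These constraints imply the inequality. If the inequality holds, they can be met by taking $S_0$ large and each later variable close to its bound. Thus we can enforce all strict homogeneous integer inequalities.

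*Floor constraints.* For a constraint (3), take fresh variables $\delta$, $\nu$, and $\mu_i,\lambda_i$ for $i=0,1,2$. Let $w_i=o_{\mu_i}*\lambda_i$, whose dates are $\mu_i+n\lambda_i$. Add a working transition $u$ with places $w_1\xrightarrow{0}u$ and $w_2\xrightarrow{0}u$. Enforce

$$
x_u(1)<\nu<\mu_1+\lambda_1+\delta,\qquad\delta<\lambda_1,\qquad\delta<\lambda_2.\tag{7}
$$

Since $x_u(1)\ge\mu_1+\lambda_1+d_u$, this gives $d_u<\delta<\min(\lambda_1,\lambda_2)$. Induction on (1) then gives

$$
x_u(n)=d_u+\max(\mu_1+n\lambda_1,\ \mu_2+n\lambda_2).
$$

Finally, impose $w_0\prec_0u$ and enforce

$$
\lambda_0-\lambda_1>b,\quad \mu_1+\delta-\mu_0<\beta,\quad
\lambda_2-\lambda_0<a,\quad \mu_0-\mu_2-\delta>\alpha.\tag{8}
$$

Suppose the delays are good but (3) fails, so that $na\le\alpha$ and $nb\ge\beta$ for some $n\ge1$. Then (8) gives $\mu_0+n\lambda_0>\mu_i+n\lambda_i+\delta$ for $i=1,2$. Hence $x_{w_0}(n)>x_u(n)$, contradicting $w_0\prec_0u$.

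Conversely, suppose (3) holds. By right continuity of the floor function, there are positive rationals $a'<a$, $\alpha'>\alpha$, $b'>b$, and $\beta'<\beta$ with $\lfloor\alpha'/a'\rfloor b'<\beta'$. Since $a'<\alpha'$, we also have $b'<\beta'$. Choose $\mu_0>\alpha'$, choose $\lambda_0$ large, and set

$$
\mu_1=\mu_0+\beta',\quad\lambda_1=\lambda_0-b',\qquad
\mu_2=\mu_0-\alpha',\quad\lambda_2=\lambda_0+a'.
$$

Then $\mu_i<\lambda_i$, as the relays require, and (8) holds for small $\delta$. Moreover, $\mu_2+\lambda_2<\mu_1+\lambda_1$. So (7) holds with $d_u=\delta/3$ and $\nu=\mu_1+\lambda_1+2\delta/3$. Every $n\ge1$ satisfies $nb'<\beta'$ or $na'>\alpha'$. In the first case $x_{w_0}(n)<x_{w_1}(n)$, and in the second $x_{w_0}(n)<x_{w_2}(n)$. Thus $w_0\prec_0u$ holds.

Apply these constructions to all constraints of a floor system. The resulting net has good delays exactly when the system has a rational solution. ∎

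Theorem 2 also covers nets in which every transition has its own interval $[\lambda_t^-,\lambda_t^+]$, constrained only by $0<\lambda_t^-\le\lambda_t^+$. Indeed, shrinking an interval to a point preserves safety.

## 5. Finding an overflow

A designer may instead fix a range of parameters and ask whether the net is safe throughout that range. This is the complement of the overflow problem. This section shows that its decidability depends on whether delays may vary between firings.

### 5.1 Point intervals

With point intervals, an overflow involves only one unbounded integer, namely the index of the firing at which it occurs.

**Theorem 3.** *The overflow problem is NP-complete for PTMGs with point intervals, when $k$ and the initial marking are given in unary. It is NP-hard already for 1-safety of tame nets.*

*Proof.* We first prove membership. Self-loop places have constant contents, and a place with more than $k$ initial tokens overflows under every valuation. By Lemma 1, it remains to decide, for a watched place $u\xrightarrow{m}v$ with $u\neq v$ and $m\le k$, whether

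$$
x_u(n+k-m)\le x_v(n)\tag{9}
$$

holds for some valuation and some $n\ge1$. Let $N$ be one more than the total number of initial tokens. Each simple cycle $C$ of $\Gamma$ has $1\le m(C)\le N$. Let $d(C)$ be the sum of the delays of its vertices, and put $H=|T|^2+N|T|$.

*A formula for the dates.* We claim that

$$
x_t(n)=\max_{W,C}\left(d(W)+\left\lfloor\frac{n-1-m(W)}{m(C)}\right\rfloor d(C)\right).\tag{10}
$$

Here $W$ ranges over the walks ending in $t$ with at most $H$ arcs and at most $n-1$ tokens, and $C$ ranges over the simple cycles meeting $W$. Each term is the weight of a walk allowed in (2), so it is at most $x_t(n)$.

For the converse, take a walk attaining (2). Mark its endpoints and one occurrence of each visited vertex. Cut out simple cycles between consecutive marks for as long as possible. The remaining *skeleton* visits the same vertices and has at most $|T|^2$ arcs.

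Let $C$ maximize $d(C)/m(C)$ among the simple cycles meeting the skeleton. By the pigeonhole principle, any $m(C)$ of the removed cycles contain a nonempty subfamily whose token total is divisible by $m(C)$. Replace that subfamily by copies of $C$ with the same token total. This does not decrease the weight. Repeat until fewer than $N$ of the removed cycles remain, and insert them into the skeleton to obtain $W$. This proves (10).

*A small witness.* Write $n=qN!+r$ with $0\le r<N!$, and fix $r$. For $q>HN$, the restriction on $m(W)$ in (10) is automatic. Each term for $x_v(n)$ or $x_u(n+k-m)$ then has the form $A(\pi)+qA'(\pi)$, where $A$ and $A'$ are affine forms of polynomial bit size.

Condition (9) says that some term for $v$ is at least every term for $u$. Choose that term. Together with $K_0$ and $\pi\ge0$, we obtain a system of strict and weak linear inequalities in $\pi$ whose coefficients are affine in $q$. It may have exponentially many rows, but each row has polynomial bit size after clearing denominators.

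Homogenize the system with one extra variable, required to be positive. By Motzkin's transposition theorem [12], it is unsolvable exactly when its rows have a nonnegative linear dependency involving a strict row. The support of this dependency can be taken to be a minimal dependent set. By Cramer's rule, the existence of such a dependency is determined by the signs of the minors of the coefficient matrix.

Each minor has order at most $|\Lambda|+1$. It is therefore a polynomial in $q$ with integer coefficients of polynomial bit size. By Cauchy's root bound, all these signs are constant beyond a threshold of polynomial bit size. Hence, if (9) can be satisfied, it can be satisfied with $n$ of polynomial bit size.

For that $n$, the system has a rational solution $\pi$ of polynomial bit size. This uses the standard bound on solutions of linear systems, which depends on the size of each row and not on the number of rows [12, Ch. 10].

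*Verification.* Guess the place, $n$, and $\pi$. Eliminate the initially empty places from (1) in topological order. The vector $(x_t(n-i))_{t\in T,\,0\le i<N}$ then evolves by a fixed max-plus matrix of order $N|T|$. Repeated squaring checks (9) in polynomial time.

*Hardness.* We reduce from unweighted Max-Cut [13]. Let the graph have edges $\{i_r,j_r\}$ for $1\le r\le E$, and let $1\le c\le E$ be the threshold. Take a parameter $\lambda_i\in[0,1]$ for each vertex, and the drift system

$$
y_r(n)=y_{r-1}(n-1)+\max(\lambda_{i_r}-\lambda_{j_r},\ \lambda_{j_r}-\lambda_{i_r})\quad(1\le r\le E),\qquad y_u(n)=c.
$$

It has point intervals and is bounded by $E$. The largest value of $y_E(n)$ is $\sum_r|\lambda_{i_r}-\lambda_{j_r}|$. This convex function attains its maximum over the cube at a vertex, where it counts the edges of a cut. Lemma 2, applied to the pair $(u,E)$, gives a net that can overflow exactly when some cut has at least $c$ edges. ∎

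### 5.2 Proper intervals

With proper intervals, a schedule can choose the rounds in which particular transitions are slow. Each such choice supplies another integer unknown.

**Theorem 4.** *It is undecidable whether a tame PTMG with nine proper intervals fails to be 1-safe under some valuation. This holds even for one fixed net with fixed intervals, in which only one place can hold two tokens, where only $K_0$ is the input.*

*Proof.* In (H2), substitute $X_i=j_i-j_{i+1}$, with $j_{10}=0$. We must decide whether a polynomial $\sum_Mc_MM$ in $j_1,\dots,j_9$ has an integer zero with $j_1\ge\dots\ge j_9\ge0$. Here $M$ ranges over the monomials of degree at most a fixed $D\geq1$, and only the coefficients $c_M$ depend on the input.

Take a parameter $\zeta_M$ for each monomial, and two more parameters $s$ and $P$. Let $K_0$ be

$$
\zeta_1=1,\qquad\sum_Mc_M\zeta_M=0,\qquad s\ge\zeta_M\ \text{for all }M,\qquad P\ge1.
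$$

Let $F_i$ consist of the pairs $(\gamma,\beta)=\pm(\zeta_M,\zeta_{Mj_i})$ with $\deg M<D$. The conditions

$$
j_i\gamma\ge\beta\qquad(1\le i\le9,\ (\gamma,\beta)\in F_i)\tag{11}
$$

say that $\zeta_{Mj_i}=j_i\zeta_M$. Under $K_0$, they hold exactly when each $\zeta_M$ is the value of $M$. The polynomial thus has a zero of the required kind exactly when (11) holds for some valuation and some integers $j_1\ge\dots\ge j_9\ge0$.

*The drift system.* A large delay will travel through nine gates $g_i$, waiting in a node $h_i$ after each gate. Define

$$
\begin{aligned}
y_{g_1}(n)&=w_1(n), && w_1(n)\in[0,P],\\
y_{g_i}(n)&=y_{h_{i-1}}(n-1)+w_i(n), && w_i(n)\in[-P,0]\quad(2\le i\le9),\\
y_{h_i}(n)&=\max\big(0,\ y_{g_i}(n-1),\ y_{h_i}(n-1)-s\big),\\
y_v(n)&=y_{h_9}(n-1).
\end{aligned}
$$

For each $i$ and $(\gamma,\beta)\in F_i$, add a node $f$ that checks when the delay passed gate $i$. Put $\sigma_f=s+\gamma$ and $\kappa_f=\beta+2(9-i)\sigma_f$, and define

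$$
y_f(n)=\max\big(0,\ y_{g_i}(n-1),\ y_f(n-1)-\sigma_f\big),\qquad
y_u(n)=\max\Big(1,\ \max_f\big(y_f(n-1)+\kappa_f\big)\Big).
$$

We have $0\le\sigma_f\le2s$ and $|\kappa_f|\le33s$. The gates take values in $[-P,P]$, and the nodes $h_i$, $f$, and $v$ take values in $[0,P]$. The system is therefore bounded by $P+33s$, and it has nine proper intervals. Apply Lemma 2 to the single pair $(u,v)$.

*An overflow gives a solution.* Suppose $y_v(n)\ge y_u(n)$ for some $n\ge1$. Then $y_v(n)\ge1$. Starting at $v$ with index $n$, trace backwards along edges that attain the maxima, stopping at $g_1$.

The edges among $v$, the $h_i$, and the $g_i$ have nonpositive weights, so every value encountered is at least $1$. The trace thus never uses a constant $0$ and never reaches index $0$. It must pass through all nine gates.

Let it visit $g_i$ at index $n_i$, and let $j_i$ be the total number of loops it takes at $h_i,\dots,h_9$. Then $j_1\ge\dots\ge j_9\ge0$, and

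$$
n-n_i=j_i+2(10-i),\qquad y_v(n)\le y_{g_i}(n_i)-sj_i.
$$

Let $f$ be the node for $(\gamma,\beta)\in F_i$. Consider the walk from $g_i$ through $f$ to $u$ that takes $n-n_i-2$ loops at $f$. It gives

$$
y_u(n)\ge y_{g_i}(n_i)-(n-n_i-2)\sigma_f+\kappa_f
=y_{g_i}(n_i)-(s+\gamma)j_i+\beta.
$$

Together with $y_v(n)\ge y_u(n)$, these two bounds yield $j_i\gamma\ge\beta$. So (11) holds.

*A solution gives an overflow.* Suppose (11) holds. We may take $P=sj_1+33s$, because $P$ does not occur in (11) and $s\ge1$. Put $n=j_1+19$ and $n_i=n-j_i-2(10-i)$, so that $1=n_1<\dots<n_9$.

Choose $w_i$ at its upper endpoint at index $n_i$, and at its lower endpoint at all other indices. Then $y_{g_i}$ is nonpositive except at $n_i$. Induction on $i$ gives

$$
y_{g_i}(n_i)=33s+sj_i,\qquad y_v(n)=33s.
$$

For the node $f$ of $(\gamma,\beta)\in F_i$, we obtain

$$
y_f(n-1)+\kappa_f=\max(\kappa_f,\ 33s+\beta-j_i\gamma)\le33s.
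$$

Hence $y_u(n)\le33s=y_v(n)$, and the net is not 1-safe. ∎

## 6. Related work

**Undecidability for parametric timed models.** Alur, Henzinger, and Vardi [5] prove that reachability is undecidable for parametric timed automata. They also use repeated cycles to express divisibility between parameters, an idea that underlies our products of a round number and a delay. Undecidability for bounded parametric time Petri nets is shown in [3], and for time-bounded reachability in [4]. Tan and Wang [6] recently reduced Diophantine equations to discrete-time reachability with two clocks and two parameters. These constructions use branching control, which becomes conflict in a Petri net. We use more clocks and parameters than [6], but no conflicts. We know of no earlier undecidability result for $k$-safety synthesis in marked graphs.

**Time separation of events.** By Lemma 1, $k$-safety is a question about the separation of two firing dates. McMillan and Dill [15] and Hulgaard et al. [16] compute such separations for numerical delay intervals, in acyclic and cyclic systems respectively. The schedule in Theorem 4, which is slow along one path and fast elsewhere, is the kind of extremal schedule used in that work. Amon and Hulgaard [17] extend the analysis to symbolic delays, and Clarisó and Cortadella [18] derive sufficient linear constraints for timed circuits. For PTMGs, Theorem 4 shows that one cannot decide whether one event always strictly precedes another throughout a polyhedron of parameters.

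**Max-plus systems.** Equation (1) and its periodicity theory are classical [8]. The cycle exchange behind (10) is a standard argument in the study of transients of long walks [14]. Theorem 3 combines it with a bound that is uniform over all valuations. Zorzenon and Raisch [19] decide consistency of P-time event graphs in polynomial time. In their problem the bounds are given and each firing date may be chosen separately, whereas we choose one delay for all firings of a transition.

## 7. Concluding remarks

We have shown that the safety analysis of the producer–consumer net in [1] cannot be extended to an exact terminating method for all marked graphs. The obstacle appears without conflicts, inhibitor arcs, or unbounded markings. For point intervals, verifying that a given polyhedron of valuations is safe is coNP-complete with unary token counts, although deciding whether it contains a safe valuation is impossible.

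We have not settled the case where delays are independent and *every* place is watched. We also leave open the overflow problem with between one and eight proper intervals. Finally, Theorem 3 assumes positive delays and a concrete initial marking, and it would be interesting to know whether decidability extends to the parametric initial markings of [1].

## References

[1] J. Arias, K. Bae, C. Olarte, P. C. Ölveczky, L. Petrucci. A rewriting-logic-with-SMT-based formal analysis and parameter synthesis framework for parametric time Petri nets. *Fundamenta Informaticae* 192(3–4), 2024. arXiv:2401.01884.

[2] P. M. Merlin. *A Study of the Recoverability of Computing Systems.* PhD thesis, University of California, Irvine, 1974.

[3] L.-M. Traonouez, D. Lime, O. H. Roux. Parametric model-checking of stopwatch Petri nets. *J. Universal Computer Science* 15(17), 2009.

[4] D. Lime, O. H. Roux, C. Seidner. Cost problems for parametric time Petri nets. *Fundamenta Informaticae* 183(1–2), 2021.

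[5] R. Alur, T. A. Henzinger, M. Y. Vardi. Parametric real-time reasoning. *STOC*, 1993.

[6] H. Tan, X. Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.

[7] F. Commoner, A. W. Holt, S. Even, A. Pnueli. Marked directed graphs. *J. Computer and System Sciences* 5(5), 1971.

[8] F. Baccelli, G. Cohen, G. J. Olsder, J.-P. Quadrat. *Synchronization and Linearity.* Wiley, 1992.

[9] B. Berthomieu, M. Diaz. Modeling and verification of time dependent systems using time Petri nets. *IEEE Trans. Software Engineering* 17(3), 1991.

[10] Yu. V. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[11] J. P. Jones. Universal Diophantine equation. *J. Symbolic Logic* 47(3), 1982.

[12] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[13] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1(3), 1976.

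[14] M. Hartmann, C. Arguelles. Transience bounds for long walks. *Mathematics of Operations Research* 24(2), 1999.

[15] K. L. McMillan, D. L. Dill. Algorithms for interface timing verification. *ICCD*, 1992.

[16] H. Hulgaard, S. M. Burns, T. Amon, G. Borriello. An algorithm for exact bounds on the time separation of events in concurrent systems. *IEEE Trans. Computers* 44(11), 1995.

[17] T. Amon, H. Hulgaard. Symbolic time separation of events. *ASYNC*, 1999.

[18] R. Clarisó, J. Cortadella. Verification of timed circuits with symbolic delays. *ASP-DAC*, 2004.

[19] D. Zorzenon, J. Raisch. Consistency of P-time event graphs is decidable in polynomial time. arXiv:2312.10764, 2023.
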